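\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^\intercal}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Optimal Robustness-Accuracy Tradeoff of Neurons\\ through Clipped Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

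\begin{document}
\maketitle

\begin{abstract}
Fourier stabilization protects a neuron against $\ell_1$ evasion attacks by replacing each weight with its sign. It maximizes a linear surrogate of robustness over uniform binary inputs, and the accuracy that it sacrifices may be considerable. We solve the underlying tradeoff problem itself, at every level of robustness, by \emph{clipping} the weights. Given any neuron $h$ and any competing neuron of robustness $R$, some clipped version of $h$ has robustness at least $R$, and its accuracy is at least that of the competitor minus $O(1/R)$. The same holds for accuracy under every attack budget up to $R/2$. The error term is of optimal order, and it depends neither on the dimension nor on the weights of $h$. The result holds for all independent inputs in $[-1,1]$, including non-uniform and real-valued ones. We also give the sharp form of the known bound on the loss of accuracy in Fourier stabilization.
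\end{abstract}

\section{Introduction}

A detector of malicious inputs can often be evaded by changing a handful of features. For a linear classifier the reason is plain: a few large weights allow a few features to decide the outcome. Accordingly, several defenses train classifiers with evenly spread or bounded weights~\cite{KT,Demontis}. Such defenses usually cost accuracy, and one would like to pay as little as possible for the required robustness.

Raviv, Kelley, Guo and Vorobeychik~\cite{RKGV} studied this question for an already trained neuron $h(\bx)=\sign(\bx\bw\tr-\theta)$ with uniform inputs in $\{\pm1\}^n$, measuring robustness by the expected distance to the decision boundary. Their main theorem (\cite{RKGV}, Thm.~2) finds the weights which maximize a linear surrogate of this quantity. For the $\ell_1$-metric, which is their focus and ours, these are $w_i^*=\sign(w_i)$, and passing from $\bw$ to $\bw^*$ is called \emph{Fourier stabilization}. The resulting loss of accuracy is bounded in (\cite{RKGV}, Thm.~3). This method offers a single weight vector, regardless of how much robustness is needed; for an unbiased neuron with typical Gaussian weights, it changes about a fifth of all outputs. Non-uniform and real-valued inputs were left open.

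We show that the entire tradeoff is traced by the \emph{clipped neurons}
\[
\sign\big(\bx\clip(\lambda\bw)\tr-\mu\big),\qquad \lambda>0,\quad\mu\in\bR,
\]
where $\clip$ truncates every entry to $[-1,1]$. Small $\lambda$ recovers the direction of $\bw$, and large $\lambda$ recovers $\bw^*$. No neuron of robustness $R$ is more accurate, by more than $O(1/R)$, than all clipped neurons of robustness at least $R$. Thus, a non-convex problem in $n+1$ variables reduces to one in two variables, and the same family serves every product distribution on $[-1,1]^n$.

Gaussian models anticipate the shape of this answer. Optimal robust classifiers for Gaussian mixtures were characterized in~\cite{BCM,DHHR}; in the isotropic case they amount to soft-thresholding the mean for $\ell_\infty$ attacks, and to clipping it for $\ell_1$ attacks. One could try to transfer such reasoning by a central limit theorem for rectangles, for which strong versions are now available even under degenerate covariance~\cite{FKLZ,CCKK}. However, this requires $\bx\bw\tr$ to be nearly Gaussian, and for uniform bits it incurs an error term of order $\norm{\bw}_\infty/\norm{\bw}_2$. This term is large precisely for the neurons that need stabilization the most. Our error term depends only on the robustness of the \emph{new} neuron, and $\bx\bw\tr$ may be arbitrarily far from Gaussian.

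\paragraph{Our contribution}
Section~\ref{sec:prelim} contains the definitions and the two classical inequalities that we use. In Section~\ref{sec:clip} we prove the main result (Theorem~\ref{thm:main}) and show that the order of its error term cannot be improved (Theorem~\ref{thm:lower}). In Section~\ref{sec:loss} we return to Fourier stabilization, and replace the accuracy bound of~\cite{RKGV} by one whose constants are best possible (Theorem~\ref{thm:sharp}). The main result rests on a comparison inequality for sums of independent variables, which is proved in Section~\ref{sec:compare}. Limitations and open problems are discussed in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\bx=(x_1,\ldots,x_n)$ has independent entries in $[-1,1]$ with variances $s_i^2>0$, and $\by=\bx-\bE\bx$. Hence $s_i\le1$, $|y_i|\le2$, and $y_i$ takes values in an interval of length $2$. We let
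\[
\ip{\ba}{\bb}=\sum_{i=1}^n s_i^2a_ib_i,\qquad \norm{\ba}^2=\ip{\ba}{\ba}=\bE(\by\ba\tr)^2 .
\]
For uniform bits, $\norm{\cdot}$ is the Euclidean norm. We set $\sign(0)=1$, and apply $\clip(t)=\max\{-1,\min\{1,t\}\}$ to vectors entrywise. The variable $G$ is a standard Gaussian independent of everything else, and $\Phi$ is its distribution function. The letter $C$ denotes a positive absolute constant, which may change between occurrences.

\subsection{Robustness and Accuracy}

A neuron $g(\bx)=\sign(\bx\bv\tr-\mu)$ is always given together with its parameters $\bv\ne0$ and $\mu$. The $\ell_1$-distance from $\bx$ to its decision boundary is $d_g(\bx)=|\bx\bv\tr-\mu|/\norm{\bv}_\infty$. As in~\cite{RKGV}, the \emph{robustness} of $g$ is
\[
R(g)=\bE\, d_g(\bx).
\]
Its \emph{accuracy under attack budget $r\ge0$}, relative to a neuron $h$, is
\[
A_r(g,h)=\Pr[\,g(\bx)=h(\bx)\text{ and }d_g(\bx)\ge r\,].
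\]
In particular, $1-A_0(g,h)=\Pr[g(\bx)\ne h(\bx)]$ is the loss of accuracy studied in~\cite{RKGV}. For uniform bits we also use the Fourier coefficients $\hat h_\varnothing=\bE h(\bx)$ and $\hat h_i=\bE x_ih(\bx)$, and write $\hat{\mathbf h}=(\hat h_1,\ldots,\hat h_n)$.

\subsection{Sums of Independent Variables}

Both of the following theorems can be found in~\cite{Petrov} (Chs.~III and~V).

\begin{theorem}[Esseen~\cite{Esseen}]\label{thm:esseen}
Let $X_1,\ldots,X_n$ be independent, and let $X_i'$ be an independent copy of $X_i$. For every interval $I$ of length $1$,
\[
\Pr\Big[\sum_iX_i\in I\Big]\le C\Big(\sum_i\bE\min\{(X_i-X_i')^2,1\}\Big)^{-1/2}.
\]
\end{theorem}

\begin{theorem}[Non-uniform Berry-Esseen theorem~\cite{Bikelis}]\label{thm:BE}
Let $X_1,\ldots,X_n$ be independent and centered, with $\sum_i\bE X_i^2=\sigma^2>0$. For every $t\in\bR$,
\[
\Big|\Pr\Big[\sum_iX_i\le t\Big]-\Phi(t/\sigma)\Big|\le \frac{C\sum_i\bE|X_i|^3}{\sigma^3(1+|t|/\sigma)^3}.
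\]
\end{theorem}

Since $\min\{z^2t^2,1\}\ge\clip(z)^2t^2/4$ whenever $|t|\le2$, Theorem~\ref{thm:esseen} implies that
\begin{equation}\label{eq:anti}
\Pr[\by\bz\tr\in I]\le C/\norm{\clip(\bz)}\qquad\text{for every $\bz\neq0$ and every interval $I$ of length $1$.}
\end{equation}
We need a weighted version of this bound. Let $\omega(t)=(1+|t|)^{-2}$.

\begin{lemma}\label{lem:anti}
Let $\sigma,L\ge1$, and let $\bb,\bc,\bz\in\bR^n$ satisfy $\norm{\bc}\le\sigma$ and $\norm{\clip(\bz)}+L\ge\sigma$. For every $t\in\bR$,
\[
\bE\Big[\big(\norm{\bb}+|\by\bb\tr|\big)\big(\sigma+|\by\bc\tr|\big)\,\omega\big((\by\bz\tr-t)/L\big)\Big]\le CL\norm{\bb}.
\]
In particular, $\bE[(\sigma+|\by\bc\tr|)\,\omega((\by\bz\tr-t)/L)]\le CL$.
\end{lemma}

\begin{proof}
If $L\ge\sigma/6$, then Cauchy-Schwarz bounds the left side by $4\sigma\norm{\bb}\le24L\norm{\bb}$. Otherwise $M=\norm{\clip(\bz)}^2\ge(5\sigma/6)^2\ge25$. Each coordinate contributes at most $1$ to $M$, so the coordinates can be partitioned greedily into three blocks, each contributing at least $M/4$.

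Split $\by\bb\tr$ and $\by\bc\tr$ according to the blocks. By the triangle inequality, the product of the first two factors is at most a sum of $16$ nonnegative terms. Each term has expectation at most $\sigma\norm{\bb}$, and depends on at most two blocks. Fix a term, and condition on all coordinates outside a block on which it does not depend. By~\eqref{eq:anti} for that block, the conditional expectation of the third factor is at most
\[
\frac C\sigma\sum_{j\in\mathbb Z}\ \sup_{\xi\in[j,j+1]}\omega(\xi/L)\le\frac{CL}{\sigma}.\qedhere
\]
\end{proof}

For $1\le L\le2\sigma$ and all $t,m\in\bR$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
\sigma+|m|\le2(\sigma+|t|)(1+|t-m|/L).
\end{equation}
Combining this with Lemma~\ref{lem:anti} for $L=1$, every $\bv\in[-1,1]^n$ with $\norm{\bv}=\sigma\ge1$ satisfies
\begin{equation}\label{eq:local}
\bE(1+|\by\bv\tr-m|)^{-3}\le \frac{C}{\sigma+|m|}.
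\end{equation}

\section{Trading Accuracy for Robustness in Individual Neurons}

We assume that the given neuron has no zero weights.\footnote{For binary inputs this can be arranged by a small perturbation of the parameters which leaves the function $h$ unchanged. Competing neurons may have zero weights.} In place of a surrogate objective, we consider robustness and accuracy themselves.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!50!white,title=\textbf{The Neuron-Tradeoff Problem}]
\textbf{Input:} A neuron $h$ with weights $\bw$ and bias $\theta$, and a robustness level $R_0>0$.

\textbf{Variables:} The weights and the bias of a neuron $g$.

\textbf{Objective:} Minimize $\Pr[g(\bx)\ne h(\bx)]$.

\textbf{Constraint:} $R(g)\ge R_0$.
\end{tcolorbox}

\subsection{Clipped Stabilization of Neurons}\label{sec:clip}

The solution has two ingredients. The first is an analog of Slepian's inequality~\cite{Slepian}, in which one of the sums may have arbitrarily large coefficients. It is proved in Section~\ref{sec:compare}.

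\begin{theorem}\label{thm:compare}
Let $\bw\in\bR^n$ (zero entries allowed) and $\bu,\bv\in[-1,1]^n$ satisfy $\norm{\clip(\bw)}\ge\norm{\bu}=\norm{\bv}=\sigma\ge1$. Suppose that
\begin{enumerate}
\item[A.] $\ip{\bu-\bv}{\clip(\bw)}\ge0$, and
\item[B.] $(u_i-v_i)w_i\ge0$ whenever $|w_i|>1$.
\end{enumerate}
Let $W=\by\bw\tr$, $U=\by\bu\tr$ and $V=\by\bv\tr$. Then, for all $\theta,m\in\bR$,
\[
\Pr[W\ge\theta,\ U\ge m]\ \ge\ \Pr[W\ge\theta,\ V\ge m]-\frac{C}{\sigma+|m|}.
\]
\end{theorem}

Replacing $\bx$ by $-\bx$ yields the same bound for the events $\{W\le\theta,U\le m\}$ and $\{W\le\theta,V\le m\}$. By taking limits in $\theta$ or in $m$, either of the two defining inequalities may be made strict.

The second ingredient says that a bounded change of bias compensates for any difference in robustness between weight vectors of the same norm. It is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:bias}
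There is an absolute constant $T\ge1$ with the following property. If $\bu,\bv\in[-1,1]^n$ satisfy $\norm{\bu}=\norm{\bv}\ge1$, and $m'=m+T\sign(m)$ for some $m\in\bR$, then $\bE|\by\bu\tr-m'|\ge\bE|\by\bv\tr-m|$.
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\bw\in\bR^n$ have no zero entries, and let $g$ be any neuron, with robustness $R=R(g)$. There exists a clipped neuron $g'(\bx)=\sign(\bx\clip(\lambda\bw)\tr-\mu')$ such that $R(g')\ge R$, and such that for every $\theta\in\bR$ the neuron $h(\bx)=\sign(\bx\bw\tr-\theta)$ satisfies
\[
A_r(g',h)\ \ge\ A_r(g,h)-\frac CR\qquad\text{for every }0\le r\le R/2 .
\]
In particular, $\Pr[g'(\bx)\ne h(\bx)]\le\Pr[g(\bx)\ne h(\bx)]+C/R$. The constant $C$ is absolute.
\end{theorem}

\begin{proof}
After scaling and centering, $g(\bx)=\sign(V-m)$, where $V=\by\bv\tr$ and $\norm{\bv}_\infty=1$. Let $\sigma=\norm{\bv}$, and notice that $R=\bE|V-m|\le\sigma+|m|$.

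Suppose first that $\sigma<1$. The neuron $g$ equals the constant $-\sign(m)$ unless $|V|\ge|m|$, which has probability at most $\min\{1,\sigma/|m|\}\le2\sigma/(\sigma+|m|)\le2/R$. Take $\lambda=1$, and let $\mu'$ have the sign of $m$ and be so large in absolute value that $g'=-\sign(m)$ and $d_{g'}\ge R$ on all of $[-1,1]^n$. Then $R(g')\ge R$, and $A_r(g',h)=\Pr[h=-\sign(m)]\ge A_r(g,h)-2/R$.

Now suppose that $\sigma\ge1$. As $\lambda$ grows from $0$, the norm $\norm{\clip(\lambda\bw)}$ grows continuously from $0$ until it reaches $(\sum_is_i^2)^{1/2}\ge\sigma$. Choose $\lambda$ so that $\bu=\clip(\lambda\bw)$ has norm $\sigma$. Let $U=\by\bu\tr$ and $g'(\bx)=\sign(U-m')$, with $m'$ as in Lemma~\ref{lem:bias}. Since $\norm{\bu}_\infty\le1$ we have $d_{g'}\ge|U-m'|$, and hence $R(g')\ge R$.

Theorem~\ref{thm:compare} applies to $\lambda\bw$, $\bu$ and $\bv$. Indeed, Condition~A reads $\ip{\bu-\bv}{\bu}\ge0$, which follows from Cauchy-Schwarz, and Condition~B holds since $u_i=\sign(w_i)$ whenever $|\lambda w_i|>1$. Write $h(\bx)=\sign(W-\theta')$ with $W=\lambda\by\bw\tr$. Since $\sigma+|m\pm r|\ge R/2$, we get
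\begin{align*}
A_r(g,h)&\le\Pr[W\ge\theta',V\ge m+r]+\Pr[W<\theta',V\le m-r]\\
&\overset{(a)}{\le}\Pr[W\ge\theta',U\ge m+r]+\Pr[W<\theta',U\le m-r]+C/R\\
&\overset{(b)}{\le}\Pr[W\ge\theta',U\ge m'+r]+\Pr[W<\theta',U<m'-r]+C/R\\
&\le A_r(g',h)+C/R,
\end{align*}
where $(a)$ is Theorem~\ref{thm:compare}, and $(b)$ holds since $\Pr[|U-(m\pm r)|\le T]\le C/R$ by~\eqref{eq:local}.
\end{proof}

\begin{corollary}\label{cor:problem}
Restricting the neuron-tradeoff problem to clipped neurons increases its optimal value by at most $C/R_0$. The same holds if $h(\bx)$ is replaced by a random label which equals $1$ with probability $\Psi(\bx\bw\tr)$, where $\Psi$ is any distribution function, such as a shifted logistic function.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:main} to each feasible $g$. For the second, the label can be realized as $\sign(\bx\bw\tr-\Theta)$ with an independent $\Theta\sim\Psi$. Since $g'$ does not depend on $\theta$, we may average over $\Theta$.
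\end{proof}

We now show that the error term is of the right order, already for uniform bits.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$, and there are neurons $h$ and $g$ over uniform bits with $R=R(g)$ arbitrarily large, such that $g(\bx)=h(\bx)$ for all $\bx\in\{\pm1\}^n$, whereas every clipped version $g'$ of $h$ with $R(g')\ge R$ has $\Pr[g'(\bx)\ne h(\bx)]\ge c_0/R$.
\end{theorem}

\begin{proof}
Let $d\ge2$ be even, $n=d+4$, $S=x_1+\cdots+x_d$, and $P=\Pr[S=0]$. Let $h$ and $g$ have bias zero and weights
\[
\bw=(4,\ldots,4,2,2,2,1)\quad\text{and}\quad\bv=(1,\ldots,1,\tfrac35,\tfrac35,\tfrac35,0),
\]
respectively. Both output $\sign(S)$ if $S\ne0$, and the majority of $x_{d+1},x_{d+2},x_{d+3}$ otherwise. Therefore $\sum_{i\le d}\hat h_i=\bE|S|$, $\hat h_{d+1}=\hat h_{d+2}=\hat h_{d+3}=P/2$, and $\hat h_{d+4}=\hat h_\varnothing=0$. It follows that $R=\bE[h(\bx)\bx\bv\tr]=\bE|S|+\frac9{10}P$, which is of order $\sqrt d$.

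After scaling, a clipped neuron $g'$ has weights $(1,\ldots,1,a,a,a,b)$ with $b\ge a/2>0$, and some bias $\mu'$. Suppose that it agrees with $h$ whenever $|S|\le2$. Then it agrees with $h$ everywhere, by monotonicity in $S$. Moreover, $2-3a-b\ge\mu'>-2+3a+b$, so $a<\frac47$, and $R(g')=\bE|S|+\frac32aP<R$. Hence, if $R(g')\ge R$, then $g'$ errs for some value of $(S,x_{d+1},\ldots,x_{d+4})$ with $|S|\le2$. This value has probability at least $\Pr[S=2]/16$, which is of order $1/\sqrt d$.
\end{proof}

\subsection{Quantifying the Loss in Accuracy}\label{sec:loss}

Theorem~\ref{thm:main} says that the loss due to clipping is essentially unavoidable, and it remains to ask how large it is. We begin with the endpoint $w_i^*=\sign(w_i)$. For uniform bits, let $\ell(\bx)=\bx\bw^{*\intercal}/\sqrt n$ and
\[
\gamma=\bE|\ell(\bx)-\mu|-\tfrac1{\sqrt n}\norm{\hat{\mathbf h}}_1+\hat h_\varnothing\mu .
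\]
By adapting an argument that appears in~\cite{MORS,ODonnell}, it was shown in (\cite{RKGV}, Thm.~3) that $\sign(\ell(\bx)-\mu)$ differs from $h(\bx)$ with probability at most
\[
\tfrac32\Big(\tfrac{C_0}{\sqrt n}+\sqrt{\tfrac{C_0^2}n+\sqrt{\tfrac2\pi}\,\gamma}\Big),\qquad C_0\approx0.47.
\]
We start from the same identity for $\gamma$, and use in addition that $h$ is monotone up to signs. This divides the coefficient of $\gamma$ by $9/2$, and lowers $\frac32C_0\approx0.71$ to $1/\sqrt{2\pi}\approx0.40$.

\begin{theorem}\label{thm:sharp}
For uniform bits, every neuron $h$ and every $\mu\in\bR$,
\[
\Pr[\sign(\ell(\bx)-\mu)\ne h(\bx)]\le\frac1{\sqrt{2\pi n}}+\sqrt{\frac1{2\pi n}+\frac{\gamma}{\sqrt{2\pi}}}.
\]
For $\mu=0$ and $h(\bx)=\sign(\sum_ix_i-2t+1)$, with any fixed integer $t\ge1$, the ratio of the two sides tends to $1$ as $n\to\infty$ through even values.
\end{theorem}

\begin{proof}
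By negating inputs we may assume that all $w_i>0$, so that $h$ is monotone and $\hat h_i\ge0$. Let $D$ be the event of disagreement, and let $\varepsilon=\Pr[D]$. Then
\[
\gamma=\bE\big[(\ell(\bx)-\mu)(\sign(\ell(\bx)-\mu)-h(\bx))\big]=2\,\bE\big[|\ell(\bx)-\mu|\one_D\big].
\]
Let $P_j$ be the probability that $h(\bx)=1$ given that $\bx$ has exactly $j$ positive entries. Turning the entries from $-1$ to $1$ in a uniformly random order shows that $P_0\le\cdots\le P_n$. Hence, there is a random $J\in\{0,\ldots,n+1\}$, independent of $\bx$, with $\Pr[J\le j]=P_j$ for $0\le j\le n$. Let $h_J(\bx)$ be $1$ if $\bx$ has at least $J$ positive entries and $-1$ otherwise, and define $\varepsilon_J,\gamma_J$ as above with $h_J$ in place of $h$. Given $\ell(\bx)$, the variables $h(\bx)$ and $h_J(\bx)$ have the same distribution, so $\varepsilon=\bE\varepsilon_J$ and $\gamma=\bE\gamma_J$.

For fixed $J$, disagreement occurs on consecutive values of $\ell$ on one side of $\mu$. Let their probabilities be $\pi_0,\pi_1,\ldots$, in order of distance from $\mu$. The $i$-th value is at distance at least $2i/\sqrt n$, so $\gamma_J\ge\frac4{\sqrt n}\sum_ii\pi_i$. Also, $\pi_i\le2^{-n}\binom n{\lfloor n/2\rfloor}\le\beta$, where $\beta=\sqrt{2/(\pi n)}$. Therefore
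\[
\varepsilon_J^2=\sum_i\pi_i^2+2\sum_i\pi_i\sum_{l<i}\pi_l\le\beta\varepsilon_J+2\beta\sum_ii\pi_i\le\beta\varepsilon_J+\frac{\gamma_J}{\sqrt{2\pi}}.
\]
Jensen's inequality gives $\varepsilon^2\le\beta\varepsilon+\gamma/\sqrt{2\pi}$, and solving for $\varepsilon$ proves the bound.

In the example, $D$ is the event $\sum_ix_i\in\{0,2,\ldots,2t-2\}$. Thus $\varepsilon=(t+o(1))\beta$ and $\gamma/\sqrt{2\pi}=(t(t-1)+o(1))\beta^2$, so the bound is $(t+o(1))\beta$ as well.
\end{proof}

When no weight is dominant, the loss for every $\lambda$ is given by the familiar Gaussian formula. Estimates of this kind usually come from a bivariate central limit theorem (cf.~\cite{MORS}); here Theorem~\ref{thm:compare} suffices.

\begin{corollary}\label{cor:gauss}
Let $\epsilon=\norm{\bw}_\infty/\norm{\bw}$, $\bu=\clip(\lambda\bw)$, and $\rho=\ip{\bu}{\bw}/(\norm{\bu}\norm{\bw})$. Then
\[
\Big|\Pr[\sign(\by\bu\tr)\ne\sign(\by\bw\tr)]-\tfrac1\pi\arccos\rho\Big|\le C\epsilon .
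\]
\end{corollary}

\begin{proof}
We may assume that $\epsilon\le1$. Since $|u_i|/\norm{\bu}_\infty\ge|w_i|/\norm{\bw}_\infty$ for all $i$, rescaling $\bu$ and $\bw$ to norm $\sigma=1/\epsilon$ places both in $[-1,1]^n$. Append $M\ge\sigma^2$ independent uniform bits, on which $\bu$ and $\bw$ vanish. Let $\bv$ equal $\rho\bw$ on the old coordinates, and $\sigma\sqrt{(1-\rho^2)/M}$ on each new one. Then $\norm{\bv}=\sigma$ and $\ip{\bu-\bv}{\bw}=0$, so Theorem~\ref{thm:compare} applies with $\bu,\bv$ in either order. Hence, up to $C\epsilon$, the probability of agreement equals $\Pr[W\ge0,V\ge0]+\Pr[W<0,V<0]$.

The variables $W$ and $V-\rho W$ are independent, and given either of them, each of these two events restricts the other to an interval. By Theorem~\ref{thm:BE}, they can be replaced by Gaussians one at a time, at a cost of $C\epsilon$. Finally, centered Gaussians with correlation $\rho$ differ in sign with probability $\frac1\pi\arccos\rho$ (Sheppard's formula; see~\cite{ODonnell}).
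\end{proof}

For example, take uniform bits, zero biases and independent standard Gaussian weights, and let $n\to\infty$. Fourier stabilization attains robustness about $\sqrt{2n/\pi}$, and changes $20.6\%$ of the outputs. Clipping with $\lambda=1/2$ attains $48\%$ of that robustness and changes $3.2\%$ of the outputs, and $\lambda=1/3$ attains $33\%$ of it and changes $0.64\%$. The original neuron attains a vanishing fraction of it.

\section{Comparing Neurons with Arbitrary Weights}\label{sec:compare}

We now prove Theorem~\ref{thm:compare}. As in the usual proof of Slepian's inequality, we interpolate between $V$ and $U$ and integrate by parts. The sum $W$ is never replaced by a Gaussian. Instead, its small coefficients are handled by an exact identity, and its large ones by monotonicity. Three lemmas are required. The first, proved in Appendix~\ref{app:proofs}, provides a variant of the band-limited kernels used in Esseen's smoothing method (see~\cite{Petrov}). Fix $\delta=1/100$.

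\begin{lemma}\label{lem:kernel}
There is a smooth, even and positive probability density $k$, with $k(t)\le C(1+|t|)^{-6}$, for which the following holds. For $\eta\ge0$ let $\kappa(t)=\bE k(t+\eta G)$ and $L=1+\eta$. Then, for all $j\ge1$ and $t\in\bR$:
\begin{enumerate}
\item[A.] $|\kappa^{(j)}(t)|\le\delta^j\kappa(t)$. In particular, $|k^{(j)}(t)|\le\delta^jk(t)$.
\item[B.] $\kappa(t)\le CL^{-1}(1+|t|/L)^{-3}$ and $|\kappa^{(j)}(t)|\le C\delta^jL^{-2}(1+|t|/L)^{-3}$.
\end{enumerate}
\end{lemma}

Let $K$ be the distribution function of $k$. The second lemma is an inverted form of the cumulant expansion from Stein's method~\cite{Barbour}; for a uniform bit it is the Euler-Maclaurin formula. What matters to us is that every term on the right carries a factor $y$, so that the errors from different coordinates add up to linear forms in $\by$.

\begin{lemma}\label{lem:parts}
Let $y$ be an entry of $\by$, with variance $s^2$. There are numbers $c_0=1,c_1,c_2,\ldots$ with $|c_j|\le2^j$, depending only on the distribution of $y$, such that
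\[
s^2\,\bE f'(y)=\sum_{j\ge0}c_j\,\bE[yf^{(j)}(y)]
\]
for every smooth $f$ with $\sup_{j\ge0}\sup_{|t|\le2}4^j|f^{(j)}(t)|<\infty$.
\end{lemma}

\begin{proof}
Let $p_j=\bE y^j/j!$ and $q_j=\bE y^{j+2}/(s^2(j+1)!)$. Then $p_0=q_0=1$ and $p_1=0$, and $|p_j|,|q_j|\le1$ for all $j$ because $|\bE y^{j+2}|\le2^js^2$. Define $c_j=p_j-\sum_{l<j}c_lq_{j-l}$. By induction, $|c_j|\le2^j$. Taylor expansion at zero gives
\[
\bE[yf^{(j)}(y)]=s^2\sum_{l\ge0}q_lf^{(j+l+1)}(0).
\]
Multiply by $c_j$ and sum over $j$. The double series converges absolutely, and collecting terms by the value of $j+l$ gives $s^2\sum_jp_jf^{(j+1)}(0)=s^2\bE f'(y)$.
\end{proof}

\begin{lemma}\label{lem:heavy}
Let $y$, $s$ and $c_j$ be as in Lemma~\ref{lem:parts}, and let $w\ge4$ and $\alpha\in\bR$. Let $\psi$ be smooth and positive, with $|\psi^{(j)}|\le\delta^j\psi$ for all $j$. Then
\[
\bE\Big[K(wy+\alpha)\Big(y\sum_{j\ge0}c_j\psi^{(j)}(y)-s^2\psi'(y)\Big)\Big]\ge s^2\,\bE[k(wy+\alpha)\psi(y)].
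\]
\end{lemma}

\begin{proof}
Normalize $\psi(0)=1$, so that $e^{-2\delta}\le\psi\le e^{2\delta}$ on $[-2,2]$. Let $B(y)$ be the expression in the large parentheses. Lemma~\ref{lem:parts} gives $\bE B(y)=0$, and
\[
|B(y)-y|\le\Big(e^{2\delta}-1+\frac{2\delta e^{2\delta}}{1-2\delta}\Big)|y|+\delta e^{2\delta}s^2\le5\delta|y|+2\delta s^2.
\]
The function $f(y)=K(wy+\alpha)-K(\alpha)$ is increasing and vanishes at zero. Denote positive and negative parts by subscripts. We have $\bE y_+=\bE y_-=\frac12\bE|y|\ge s^2/4$, so Chebyshev's association inequality gives
\[
\bE[yf]=\bE[y_+f_+]+\bE[y_-f_-]\ge\tfrac{s^2}4\,\bE|f|.
\]
Therefore, the left side of the lemma is
\[
\bE[fB]\ge(1-5\delta)\bE[yf]-2\delta s^2\bE|f|\ge(1-13\delta)\bE[yf].
\]
Let $y'$ be an independent copy of $y$. The quantity $|f(y)-f(y')|$ is the integral of $k$ over an interval of length $w|y-y'|$ with endpoint $wy+\alpha$. Keep only the part of length $4|y-y'|\le8$ adjacent to this endpoint. There $k\ge e^{-8\delta}k(wy+\alpha)$, since $|k'|\le\delta k$. Hence
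\begin{align*}
\bE[yf]&=\tfrac12\bE[(y-y')(f(y)-f(y'))]\ge2e^{-8\delta}\,\bE[(y-y')^2k(wy+\alpha)]\\
&\ge2e^{-8\delta}s^2\,\bE[k(wy+\alpha)]\ge2e^{-10\delta}s^2\,\bE[k(wy+\alpha)\psi(y)].
\end{align*}
The claim follows since $2e^{-10\delta}(1-13\delta)>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
By negating $x_i,w_i,u_i,v_i$ together, we may assume that $w_i\ge0$ for all $i$. Let $N=\sigma+|m|$ and $\ba=\bu-\bv$, and assume that $\ba\ne0$.

\smallskip\noindent\underline{Interpolation:}
For $0\le\tau\le1$ let
\[
\bz=\bv+\tau\ba,\qquad Z=\by\bz\tr,\qquad\eta=\sqrt{\tau(1-\tau)}\,\norm{\ba}.
\]
Then $\bz\in[-1,1]^n$, and $\norm{\bz}^2+\eta^2=\sigma^2$ because $\norm{\bu}=\norm{\bv}=\sigma$. Let $\kappa$ and $L$ be as in Lemma~\ref{lem:kernel} for this $\eta$, and notice that $L\le2\sigma$ and $\norm{\bz}+L\ge\sigma$. Define the continuous function
\[
F(\tau)=\bE[K(W-\theta)K(Z+\eta G-m)].
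\]
We first show that $F(1)\ge F(0)-C/N$. When arguments are omitted, $K$, $k$ and their derivatives are evaluated at $W-\theta$, and $\kappa$ and its derivatives at $Z-m$. For $0<\tau<1$ we have $\eta\,\frac{d\eta}{d\tau}=-\ip{\ba}{\bz}$, so Gaussian integration by parts gives
\[
F'(\tau)=\sum_ia_iM_i,\qquad\text{where }M_i=\bE[y_iK\kappa]-s_i^2z_i\,\bE[K\kappa'].
\]

\smallskip\noindent\underline{The main term:}
Let $\Lambda=\bE[k\kappa]\ge0$, and let $c_{ij}$ be the coefficients given by Lemma~\ref{lem:parts} for $y_i$. If $w_i\le4$, condition on all other coordinates, and view $K\kappa$ as a function of $y_i$. Its $j$-th derivative is bounded by $C(5\delta)^j$, so Lemma~\ref{lem:parts} applies, and after averaging we get
\begin{equation}\label{eq:light}
M_i=s_i^2w_i\Lambda-\Delta_i,\qquad\text{where }\Delta_i=\sum_{j\ge1}\sum_{l=0}^j\binom jlc_{ij}w_i^lz_i^{j-l}\,\bE[y_iK^{(l)}\kappa^{(j-l)}].
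\end{equation}
If $w_i>4$, condition in the same way, and apply Lemma~\ref{lem:heavy} with $\psi$ equal to $\kappa(Z-m)$ as a function of $y_i$. This is allowed by Lemma~\ref{lem:kernel}.A since $|z_i|\le1$, and it gives
\begin{equation}\label{eq:heavy}
M_i\ge s_i^2\Lambda-\Delta_i,\qquad\text{where }\Delta_i=\sum_{j\ge1}c_{ij}z_i^j\,\bE[y_iK\kappa^{(j)}].
\end{equation}
In both cases $M_i+\Delta_i\ge s_i^2\clip(w_i)\Lambda$. Equality holds if $w_i\le1$, and otherwise $a_i\ge0$ by Condition~B. Together with Condition~A, this yields
\begin{equation}\label{eq:derivative}
F'(\tau)\ge\Lambda\ip{\ba}{\clip(\bw)}-\sum_ia_i\Delta_i\ge-\sum_ia_i\Delta_i .
\end{equation}

\smallskip\noindent\underline{The error term:}
By~\eqref{eq:light} and~\eqref{eq:heavy},
\[
\sum_ia_i\Delta_i=\sum_{j\ge1}\sum_{l=0}^j\binom jl\,\bE\big[(\by\bb_{jl}\tr)\,K^{(l)}\kappa^{(j-l)}\big],
\]
where the $i$-th entry of $\bb_{jl}$ is $a_ic_{ij}w_i^lz_i^{j-l}$ if $w_i\le4$ or $l=0$, and is zero otherwise. In particular, $\norm{\bb_{jl}}\le2^j4^l\norm{\ba}$. Recall that $0\le K\le1$, and that $|K^{(l)}|\le\delta^{l-1}k$ for $l\ge1$. Hence, Lemma~\ref{lem:kernel} and~\eqref{eq:triangle} give
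\begin{align*}
|K\kappa^{(j)}|&\le\frac{C\delta^j}{NL^2}(\sigma+|Z|)\,\omega\big((Z-m)/L\big),\\
|K^{(l)}\kappa^{(j-l)}|\le\delta^{j-1}k\kappa&\le\frac{C\delta^j}{NL}(\sigma+|Z|)\,\omega(W-\theta)\qquad\text{for }1\le l\le j.
\end{align*}
Apply Lemma~\ref{lem:anti} with $\bc=\bz$. In the first line use the vector $\bz=\clip(\bz)$ at scale $L$, and in the second use the vector $\bw$ at scale $1$. In both cases,
\[
\big|\bE[(\by\bb_{jl}\tr)K^{(l)}\kappa^{(j-l)}]\big|\le\frac{C\delta^j\norm{\bb_{jl}}}{NL}.
\]
Summing over $l$ and $j$, and using $L\ge\eta$, we get
\[
\Big|\sum_ia_i\Delta_i\Big|\le\frac{C\norm{\ba}}{NL}\sum_{j\ge1}(10\delta)^j\le\frac{C}{N\sqrt{\tau(1-\tau)}}.
\]
Integrating~\eqref{eq:derivative} over $0<\tau<1$ now gives $F(1)\ge F(0)-C/N$.

\smallskip\noindent\underline{Removing the smoothing:}
Let $e(t)=K(t)-\one_{t\ge0}$, so that $|e(t)|\le C(1+|t|)^{-3}$. For $X\in\{U,V\}$,
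\[
K(W-\theta)K(X-m)-\one_{W\ge\theta}\one_{X\ge m}=K(W-\theta)e(X-m)+e(W-\theta)\one_{X\ge m}.
\]
By~\eqref{eq:local}, the expectation of the first term on the right is at most $C/N$ in absolute value. If $m\ge0$, then $\one_{X\ge m}\le(\sigma+|X|)/N$, and Lemma~\ref{lem:anti} gives the same bound for the second term. If $m<0$, then $\one_{X<m}\le(\sigma+|X|)/N$, so the expectation of the second term is within $C/N$ of $\bE e(W-\theta)$, which does not depend on $X$. In either case, $F(1)-F(0)$ is within $C/N$ of $\Pr[W\ge\theta,U\ge m]-\Pr[W\ge\theta,V\ge m]$, and the theorem follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

Fourier stabilization in the $\ell_1$-metric is the endpoint of a path of weight vectors which solves the neuron-tradeoff problem at every robustness level $R$, up to an error of order $1/R$. This addresses the non-uniform and real-valued extensions raised in~\cite{RKGV} in the case of independent bounded inputs. Our results are theoretical, and concern a single neuron. The constant in Theorem~\ref{thm:main} was not optimized, and the one given by the proof is large.

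Several directions remain open. Independence is used throughout the proof, and it would be useful to know which kinds of dependence can be tolerated. For $\ell_p$ attacks with $1<p<2$, the constraint on the weights is no longer a box, and Condition~B of Theorem~\ref{thm:compare} is no longer automatic. Finally, in a network, clipping turns the choice of which first-layer neurons to stabilize into the choice of a continuous parameter for each of them. The benefit of this freedom remains to be evaluated.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Consider the even entire function
\[
k_0(\zeta)=\Big(\frac{\sin(\zeta-\pi/4)}{\zeta-\pi/4}\Big)^6+\Big(\frac{\sin(\zeta+\pi/4)}{\zeta+\pi/4}\Big)^6.
\]
It satisfies $|k_0(\zeta)|\le Ce^{6|\operatorname{Im}\zeta|}(1+|\zeta|)^{-6}$. For real $t$ we also have $k_0(t)\ge\frac14(1+|t|)^{-6}$, since $\sin^6+\cos^6\ge\frac14$. For $j\ge1$, Cauchy's estimate on the circle of radius $j$ around $t$ gives
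\[
|k_0^{(j)}(t)|\le C\,\frac{j!}{j^j}\,e^{6j}(1+j)^6(1+|t|)^{-6}\le B^jk_0(t)
\]
for an absolute constant $B$. Let $k(t)$ be the probability density proportional to $k_0(\delta t/B)$. Then $|k^{(j)}|\le\delta^jk$, and averaging over $G$ proves Part~A.

For Part~B we use the inequality
\begin{equation}\label{eq:peetre}
(1+|t-\xi|/L)^{-3}\le(1+|t|/L)^{-3}(1+|\xi|)^3.
\end{equation}
If $\eta\le1$, then $L\le2$. The bound on $\kappa$ follows from the decay of $k$ and from~\eqref{eq:peetre} with $\xi=-\eta G$, and the bound on $\kappa^{(j)}$ then follows from Part~A. If $\eta>1$, then the density $\phi_\eta$ of $\eta G$ satisfies
\[
\phi_\eta(t)+L|\phi_\eta'(t)|\le CL^{-1}(1+|t|/L)^{-3}.
\]
Moreover, $\kappa=k*\phi_\eta$ and $|\kappa^{(j)}|=|k^{(j-1)}*\phi_\eta'|\le\delta^{j-1}k*|\phi_\eta'|$. Both bounds follow from~\eqref{eq:peetre}, since $k$ has a finite third absolute moment.
\end{proof}

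\begin{proof}[Proof of Lemma~\ref{lem:bias}]
By replacing $\bx$ with $-\bx$ we may assume that $m\ge0$. Let $\sigma=\norm{\bv}$, $V=\by\bv\tr$, $Q(t)=\bE|\sigma G-t|$, and $D(t)=\bE|V-t|-Q(t)$.

We first show that $|D(0)|\le C/\sigma$. Let $\xi$ be an independent variable with density $k$. Since $\xi$ is symmetric, $\bE|V+\xi|=\bE\max\{|V|,|\xi|\}$. Hence, by~\eqref{eq:anti},
\[
0\le\bE|V+\xi|-\bE|V|\le\bE\big[|\xi|\one_{|V|\le|\xi|}\big]\le\frac C\sigma\,\bE[|\xi|(1+|\xi|)]\le\frac C\sigma .
\]
The same holds for $\sigma G$, whose density is at most $1/\sigma$. The characteristic function $\varphi_\xi$ is real, and it vanishes outside $[-\delta,\delta]$, because $|t|^j|\varphi_\xi(t)|\le\int|k^{(j)}|\le\delta^j$ for all $j$. Applying the identity $\bE|X|=\frac2\pi\int_0^\infty(1-\operatorname{Re}\varphi_X(t))t^{-2}dt$ to $V+\xi$ and to $\sigma G+\xi$, we obtain
\begin{equation}\label{eq:Dzero}
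|D(0)|\le\frac C\sigma+\frac2\pi\int_0^\delta\big|\operatorname{Re}\varphi_V(t)-e^{-\sigma^2t^2/2}\big|\,\frac{dt}{t^2}.
\end{equation}
Let $0\le t\le\delta$, and write $\bE e^{\mathrm itv_jy_j}=1+\zeta_j$. Then $|\zeta_j|\le v_j^2s_j^2t^2/2$, and $\zeta_j$ is within $v_j^2s_j^2t^4/6$ of $-v_j^2s_j^2t^2/2-\mathrm it^3v_j^3\bE y_j^3/6$. Since $|\log(1+\zeta_j)-\zeta_j|\le|\zeta_j|^2$, summing over $j$ gives $\varphi_V(t)=\exp(-\sigma^2t^2/2+\alpha+\mathrm i\beta)$, with real $\alpha,\beta$ such that $|\alpha|\le\sigma^2t^4$ and $|\beta|\le\sigma^2t^3$. Therefore
\[
\big|\operatorname{Re}\varphi_V(t)-e^{-\sigma^2t^2/2}\big|=e^{-\sigma^2t^2/2}\,|e^\alpha\cos\beta-1|\le(\sigma^2t^4+\sigma^4t^6)\,e^{-\sigma^2t^2/4},
\]
and the integral in~\eqref{eq:Dzero} is at most $C/\sigma$, as required.

Next, $D$ is Lipschitz, and $D'(t)=2(\Pr[V\le t]-\Phi(t/\sigma))$ almost everywhere. Since $\sum_j\bE|v_jy_j|^3\le2\sigma^2$, Theorem~\ref{thm:BE} gives $|D(t)-D(0)|\le C\min\{1,t/\sigma\}$ for $t\ge0$. As $\sigma\ge1$ and $m'=m+T\ge1$, there is an absolute constant $C_1$, independent of $T$, such that
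\[
|D(t)|\le C_1\min\{1,m'/\sigma\}\qquad\text{for }0\le t\le m'.
\]
The same bound holds with $\bu$ in place of $\bv$. Finally, $Q'(t)=2\Phi(t/\sigma)-1\ge\frac12\min\{1,t/\sigma\}$ for $t\ge0$, so
\[
Q(m')-Q(m)\ge\tfrac T2\,Q'(m+\tfrac T2)\ge\tfrac T8\min\{1,m'/\sigma\}.
\]
It follows that $\bE|\by\bu\tr-m'|-\bE|V-m|\ge(T/8-2C_1)\min\{1,m'/\sigma\}$, and it suffices to take $T=\max\{1,16C_1\}$.
\end{proof}

\end{document}
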